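# Sharp complexity bounds for a descent Dai–Liao method on strongly monotone systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Waziri, Ahmed and Sabi'u (Arab. J. Math. 9:443–457, 2020) introduced a Dai–Liao method for nonlinear equations with parameters $\xi\ge 1/4$ and $\gamma<0$. Their convergence theorem assumes a symmetric positive definite Jacobian and a lower bound on the step lengths. We determine how far it can be strengthened. For $\xi\ge1/2$, the method converges linearly on every strongly monotone Lipschitz system. With Lipschitz constant $1$ and monotonicity constant $1/\kappa$, its worst-case iteration count is $\Theta(\kappa^6\ln(1/\varepsilon))$, against $\Theta(\kappa^2\ln(1/\varepsilon))$ for the plain residual direction. The lower bound holds on a $2\times2$ linear system, on which no positive step lengths with bounded residual growth bring the exponent below $4$. For $1/4\le\xi<1/2$, line search constant $\sigma_2<1$ and nonincreasing tolerances, there is no iteration bound in terms of the Lipschitz and monotonicity constants. If the tolerances decay at a sufficiently fast geometric rate, this failure occurs even for symmetric positive definite Jacobians.

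**Mathematics Subject Classification** 65H10 · 90C30 · 90C60

## 1 Introduction

Consider the system of nonlinear equations

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ can be evaluated but its Jacobian is unavailable. We write $F\in\mathcal M(m,L)$ if, for all $x,x'$,

$$(F(x)-F(x'))^T(x-x')\ge m\|x-x'\|^2,\qquad \|F(x)-F(x')\|\le L\|x-x'\|,\tag{2}$$

where $0<m\le L$. The gradient maps in this class form the subclass $\mathcal S(m,L)$. A continuously differentiable map lies in $\mathcal S(m,L)$ exactly when its Jacobian is symmetric with eigenvalues in $[m,L]$.

Conjugate gradient (CG) methods for (1) take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\beta_{k+1}d_k,\tag{3}$$

with $F_k=F(x_k)$. The formula of Dai and Liao [5] for $\beta_{k+1}$ contains a free parameter. Hager and Zhang [9] and Dai and Kou [4] gave choices for which $F_k^Td_k<0$, and Babaie-Kafaki and Ghanbari [2] embedded these in a two-parameter family.

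Waziri, Ahmed and Sabi'u [17] combined this family with an extended secant equation and the residual line search of Li and Fukushima [11]. Their method, ADLCG, has parameters $\xi\ge1/4$ and $\gamma<0$. Its convergence theorem [17, Theorem 3.8] gives no rate. It assumes a symmetric positive definite Jacobian and a constant $c>0$ with

$$\alpha_k\ge c\,|F_k^Td_k|/\|d_k\|^2.\tag{4}$$

Condition (4) is a hypothesis on the run itself. It is not a routine consequence of backtracking, because the slope of $\frac12\|F\|^2$ along $d_k$ is $F_k^TF'(x_k)d_k$, which can be positive when $F_k^Td_k<0$.

Other derivative-free CG methods are globalized by nonmonotone searches [3] or by hyperplane projections [1]. Grapiglia and Chorobura [8] gave two derivative-free nonmonotone line search methods with evaluation complexity $O(\ln(1/\varepsilon))$ for strongly monotone maps. For strongly convex minimization with exact searches, Das Gupta et al. [6] bounded the rates of two classical CG methods and found examples on which they do no better than steepest descent. We know of no earlier matching bounds for descent Dai–Liao directions with a residual line search.

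Here we prove the following.

1. For $\xi\ge1/2$ and $\gamma<0$, ADLCG converges linearly on $\mathcal M(m,L)$, without (4), symmetry or differentiability (Theorem 3.4).
2. For these parameters, $L\le1$ and large $\kappa=L/m$, its worst-case iteration count is $\Theta((L^2\kappa^6+m^{-2})\ln(1/\varepsilon))$ (Corollary 4.3).
3. For $m\le1$ and large $\kappa$, every choice of positive step lengths with bounded residual growth needs $\Omega(\kappa^4\ln(1/\varepsilon))$ iterations on one linear system. A rescaled line search attains this order (Theorem 4.2 and Remark 3.5).
4. For $1/4\le\xi<1/2$, $\sigma_2<1$ and nonincreasing line search tolerances, the worst-case count on some class $\mathcal M(m,L)$ is infinite. For sufficiently fast geometric tolerances, it is infinite on some class $\mathcal S(m,L)$ (Theorem 4.8).

Items 1–3 also cover the untruncated Hager–Zhang and Dai–Kou directions.

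Several earlier ideas enter the proofs. Tracking the angle between $d_k$ and $-F_k$ after short steps goes back to Powell [14]. Rotations are known to be unfavourable to positive momentum [7]. Prescribing a run and then interpolating a problem to it is a standard source of counterexamples [12, 15].

We use the Euclidean norm and put $s_k=x_{k+1}-x_k$, $y_k=F_{k+1}-F_k$ and $t_+=\max\{t,0\}$. The first $k$ with $\|F_k\|\le\varepsilon\|F_0\|$ is denoted by $N(\varepsilon)$. Section 2 recalls the method, Sect. 3 proves the upper bound, Sect. 4 constructs the hard problems, and Sect. 5 concludes.

## 2 The method and its algorithm

Fix $\xi\ge1/4$, $\gamma\le0$ and $\phi\ge0$. As in the analysis and experiments of [17], the vector parameter in the secant equation is $s_k$. Thus

$$z_k=y_k+2\phi\frac{(\vartheta_k)_+}{\|s_k\|^2}s_k,\tag{5}$$

where

$$\vartheta_k=\|F_k\|^2-\|F_{k+1}\|^2+s_k^T(F_k+F_{k+1})=(s_k-y_k)^T(F_k+F_{k+1}).\tag{6}$$

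The update parameter is

$$\beta_{k+1}=\frac{F_{k+1}^T(z_k-t_ks_k)}{d_k^Tz_k},\qquad t_k=\xi\frac{\|z_k\|^2}{s_k^Tz_k}-\gamma\frac{s_k^Tz_k}{\|s_k\|^2}.\tag{7}$$

We allow $\gamma=0$ in order to include the Hager–Zhang ($\xi=2$, $\phi=0$) and Dai–Kou ($\xi=1$, $\phi=0$) directions.

Fix also $r\in(0,1)$, $\sigma_1,\sigma_2>0$, and tolerances $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$. The line search test is

$$\|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\alpha^2\|F_k\|^2-\sigma_2\alpha^2\|d_k\|^2.\tag{8}$$

**Algorithm 2.1** (ADLCG [17])

**Step 1** Choose $x_0$, and put $d_0=-F_0$ and $k=0$.

**Step 2** Stop if $F_k=0$.

**Step 3** Let $\alpha_k$ be the largest of $1,r,r^2,\dots$ that satisfies (8).

**Step 4** Obtain $x_{k+1}$ and $d_{k+1}$ from (3) and (5)–(7), increase $k$, and return to Step 2.

Let $\theta_k=\angle(d_k,-F_k)$, $\theta_k'=\angle(d_k,-F_{k+1})$ and $T_k=\|s_k\|\|y_k\|/s_k^Ty_k$. The following is a geometric form of the descent estimates in [2, 9].

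**Proposition 2.2** *Suppose $s_k^Ty_k>0$ and $F_{k+1}\ne0$. Put $u=d_k/\|d_k\|$, $v=-F_{k+1}/\|F_{k+1}\|$ and $c=u^Tv$. Write $z_k/(u^Tz_k)=u+w$, so that $w\perp u$. Then $\|u+w\|\le T_k$ and*

$$d_{k+1}=\|F_{k+1}\|(v+Bu),\qquad B=(\xi\|u+w\|^2-\gamma)c-v^T(u+w).\tag{9}$$

*Moreover,*

$$1+Bc\ge(\xi-\gamma)c^2+\Big(1-\frac1{4\xi}\Big)(1-c^2).\tag{10}$$

*Proof* Adding a nonnegative multiple of $s_k$ to $y_k$ does not increase its angle with $s_k$, so $\|u+w\|\le T_k$. Substituting (7) into (3) gives (9). Finally,

$$1+Bc=1-c^2+(\xi-\gamma)c^2+\xi c^2\|w\|^2-c\,v^Tw.$$

Use $|v^Tw|\le\sqrt{1-c^2}\,\|w\|$ and minimize over $|c|\|w\|$ to obtain (10). □

In particular $1+Bc>0$: this follows from (10) if $c\neq0$ and is trivial otherwise. Hence, for strongly monotone continuous $F$, the algorithm is well defined and $\theta_k<\pi/2$.

## 3 Convergence analysis

**Assumption 3.1** The parameters satisfy $\xi\ge1/2$ and $\xi-\gamma>1/2$. There are $m,\Lambda>0$ such that, for all $x,s$ and $y=F(x+s)-F(x)$,

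$$s^Ty\ge m\|s\|^2,\qquad\|y\|^2\le\Lambda\,s^Ty.\tag{11}$$

Condition (11) holds on $\mathcal M(m,L)$ with $\Lambda=L^2/m$. It holds on $\mathcal S(m,L)$ with $\Lambda=L$ [13, Theorem 2.1.5]. Put

$$K=\Lambda/m,\qquad\theta_*=\frac1{2\sqrt K},\qquad\ell_k=\frac{\|s_k\|}{\|F_k\|}.$$

Then (11) gives

$$1\le T_k\le\sqrt K,\qquad T_k\|y_k\|\le\Lambda\|s_k\|.\tag{12}$$

In this section, $C$ and $c_i$ are positive constants depending only on $\xi,\gamma,r,\sigma_1,\sigma_2$. We first show that each update turns the direction towards $-F$.

**Lemma 3.2** *Under Assumption 3.1, there is $c_1\in(0,1]$ such that*

$$\theta_{k+1}\le\theta_k'-c_1T_k^{-2}\min\{\theta_k',1/T_k\}.\tag{13}$$

*Proof* Use the notation of Proposition 2.2, and write $T=T_k$, $\theta'=\theta_k'$ and $D=\|v+Bu\|$. By (9), $D\le CT^2$. With $c_0=2(\xi-\gamma)-1>0$, inequality (10) gives

$$1+2Bc\ge c_0c^2.\tag{14}$$

If $\theta'\ge\pi/2$, then

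$$\theta'-\theta_{k+1}\ge\cos\theta_{k+1}=(1+Bc)/D\ge1/(2CT^2),$$

which suffices. If $\theta'=0$, then $\theta_{k+1}=0$.

Now let $0<\theta'<\pi/2$, and let $\chi=\angle(u,v+Bu)$. Then

$$D\sin\chi=\sin\theta',\qquad D\cos\chi=c+B,\qquad\theta_{k+1}=|\theta'-\chi|.$$

If $B\ge0$, we have $\theta'-\theta_{k+1}=\chi\ge\sin\theta'/(CT^2)$, which again suffices.

If $B<0$, then (9) gives $|B|\le T$, so $D\le2T$. In this case

$$\sin(\theta'-\theta_{k+1})=\sin(2\theta'-\chi)=\frac{(1+2Bc)\sin\theta'}{D}\ge\frac{\sin\theta'}{2T}\max\{c_0c^2,\,1-2Tc\}.$$

For $\theta'\le\pi/4$ the maximum is at least $c_0/2$, so the angle decreases by at least a constant times $\theta'/T$. For $\theta'>\pi/4$, comparing $c$ with $1/(4T)$ shows that the maximum is at least $\min\{c_0/(16T^2),1/2\}$. The angle then decreases by at least a constant times $T^{-3}$. □

**Lemma 3.3** *Under Assumption 3.1, if $\theta_k\le\theta_*$, then $\ell_k\ge c_2\min\{m,1/\Lambda\}$.*

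*Proof* By (14), $\|d_k\|\ge\|F_k\|/2$. Consider a step $s=\alpha d_k$, and put $u=s/\|s\|$, $\ell=\|s\|/\|F_k\|$ and $y=F(x_k+s)-F_k$. Since $\|y\|\le\sqrt K\,u^Ty$,

$$-F_k^Ty/\|F_k\|\ge u^Ty-\theta_k\|y\|\ge\tfrac12u^Ty.$$

For $\ell\le1/(2\Lambda)$ it follows from (11) that

$$\|F_k+y\|^2-\|F_k\|^2\le-(1-\Lambda\ell)\|F_k\|\,u^Ty\le-\tfrac12m\ell\|F_k\|^2.$$

The two penalty terms in (8) sum to at most $(4\sigma_1+\sigma_2)\ell^2\|F_k\|^2$. Thus (8) holds whenever

$$\ell\le\ell_*:=\min\Big\{\frac1{2\Lambda},\frac m{2(4\sigma_1+\sigma_2)}\Big\}.$$

Either $\alpha_k=1$ or $\alpha_k/r$ was rejected, so $\ell_k\ge\min\{1/2,r\ell_*\}$. Since $\min\{m,1/\Lambda\}\le1$, the lemma follows. □

**Theorem 3.4** *Under Assumption 3.1, Algorithm 2.1 satisfies*

$$\|F_N\|^2\le\exp\Big(\eta-\frac{c_3m^2}{1+\Lambda^4}\,N\Big)\|F_0\|^2.\tag{15}$$

*In particular, on $\mathcal M(m,L)$ we have $N(\varepsilon)\le1+C(L^2\kappa^6+m^{-2})(\eta+\ln(1/\varepsilon))$ for $0<\varepsilon<1$.*

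*Proof* Assume $F_N\ne0$, and put $\Sigma=\sum_{k<N}\ell_k^2$ and $\hat\theta_k=\max\{\theta_k,\theta_*\}$. The angle between $F_k$ and $F_{k+1}$ is at most $\pi\|y_k\|/\|F_k\|$. By (12),

$$\theta_k'\le\hat\theta_k+\pi\Lambda\ell_k/T_k.$$

The right side of (13) is nondecreasing in $\theta_k'$, and $1/T_k\ge\theta_*$. Therefore

$$\theta_{k+1}\le\hat\theta_k+\frac{\pi\Lambda\ell_k}{T_k}-\frac{c_1\theta_*}{T_k^2}\le\hat\theta_k+\frac{\pi^2\Lambda^2\ell_k^2}{2c_1\theta_*}-\frac{c_1\theta_*}{2K},$$

where the second step uses the arithmetic–geometric mean inequality and (12).

If $\theta_{k+1}>\theta_*$, this bounds $\hat\theta_{k+1}$. Otherwise $\hat\theta_{k+1}\le\hat\theta_k$. Sum over $k<N$ and use $\hat\theta_N\ge\theta_*=\hat\theta_0$. It follows that at most $4\pi^2c_1^{-2}\Lambda^2K^2\Sigma$ indices $k\le N$ have $\theta_k>\theta_*$.

By Lemma 3.3, at most $c_2^{-2}(m^{-2}+\Lambda^2)\Sigma$ indices $k<N$ have $\theta_k\le\theta_*$. Since $\Lambda^2\le\Lambda^2K^2=\Lambda^4/m^2$, we obtain

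$$N\le C(1+\Lambda^4)m^{-2}\,\Sigma.$$

Finally, (8) gives $\|F_{k+1}\|^2\le\exp(\eta_k-\sigma_2\ell_k^2)\|F_k\|^2$. Multiplying these inequalities proves (15). □

**Remark 3.5** (i) If the direction $d_k=-F_k$ is used throughout, Lemma 3.3 applies at every step. This plain residual method therefore needs $O((m^{-2}+\Lambda^2)\ln(1/\varepsilon))$ iterations.

(ii) Suppose ADLCG tries the step lengths $r^i/\Lambda$, with $\sigma_1,\sigma_2$ multiplied by $\Lambda^2$. This is Algorithm 2.1 for $F/\Lambda$, apart from the size of the nonnegative multiple of $s_k$ in (5), which the proofs never use. The map $F/\Lambda$ satisfies (11) with constants $1/K$ and $1$. Hence this step rule, which requires knowing $\Lambda=L^2/m$, needs $O(\kappa^4\ln(1/\varepsilon))$ iterations on $\mathcal M(m,L)$.

## 4 Worst-case problems

### 4.1 A linear problem in two unknowns

**Problem 4.1** The function $F$ is given by

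$$F(x)=Jx,\qquad J=\begin{pmatrix}m&-\sqrt{L^2-m^2}\\ \sqrt{L^2-m^2}&m\end{pmatrix}.$$

This map lies in $\mathcal M(m,L)$, and $J/L$ is orthogonal. The iterates circle the solution. A step turns the direction outwards relative to the circle through the current point. The next theorem rests on the fact that an update which leaves the direction pointing inwards has turned it by only $O(\kappa^{-3})$.

**Theorem 4.2** *Let $\xi\ge1/4$, $\gamma\le0$, $\phi\ge0$, $m\le1$, $M\ge1$ and $\kappa\ge10M$. Apply (3) and (5)–(7) to Problem 4.1 from any $x_0\ne0$, with any positive step lengths such that*

$$\|F_k\|\le M\|F_j\|\qquad\text{for all }j\le k.\tag{16}$$

*(i) For all $N$, $\ \|F_N\|\ge0.9\exp(-6N/\kappa^4)\|F_0\|$.*

*(ii) Let $\alpha_k^*$ minimize $\|F(x_k+\alpha d_k)\|$ over $\alpha\ge0$. If $\alpha_k\ge\rho\alpha_k^*$ for all $k$, where $0<\rho\le1$, then*

$$\|F_N\|\ge0.9\exp\Big(-\frac{30N}{\rho\kappa^6}\Big)\|F_0\|.$$

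*(iii) If $\kappa\ge10e^{\eta/2}$, Algorithm 2.1 satisfies these conditions with*

$$M=e^{\eta/2},\qquad\rho=\min\Big\{1,\ L,\ \frac{2rL^2}{L^2+\sigma_1+\sigma_2}\Big\}.$$

*Proof* Identify $\mathbb R^2$ with $\mathbb C$, so that $J=iLe^{-i\psi_0}$ with $\psi_0=\arcsin(1/\kappa)$. With $u=d_k/|d_k|$, define $\psi_k$ and $R_k$ by

$$x_k=i|x_k|e^{i\psi_k}u,\qquad R_k=|x_k|\cos\psi_k.$$

For $k=0$ this agrees with the value of $\psi_0$ above. We prove by induction that

$$-\pi/2<\psi_k\le\psi_0,\qquad R_k\ge\cos\psi_0\,\min_{j\le k}|x_j|,\qquad|d_k|\ge|F_k|.\tag{17}$$

These hold for $k=0$. Assume them for $k$. Then $R_k>0$ is the distance from the origin to the search line, and $x_{k+1}=i|x_{k+1}|e^{i\psi_k'}u$, where $-\pi/2<\psi_k'<\psi_k$ and

$$|x_{k+1}|\cos\psi_k'=R_k,\qquad\tan\psi_k'=\tan\psi_k-|s_k|/R_k.\tag{18}$$

In Proposition 2.2 we have $v=e^{-i\theta'}u$ with $\theta'=\psi_0-\psi_k'>0$. By (16)–(18), $\cos\psi_k'\ge(\cos\psi_0)/M$. Hence

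$$\cos\theta'\ge\frac{\cos^2\psi_0}M-\frac1\kappa\ge\frac{8.9}\kappa,$$

and so $\theta'<\pi/2$.

We next check that the correction in (5) vanishes. Let $(x,\psi)$ be either $(x_k,\psi_k)$ or $(x_{k+1},\psi_k')$. Since $0\le\psi_0-\psi<\pi/2$, we have $\sin\psi\le\sin\psi_0\cos(\psi_0-\psi)$. Thus

$$(u-Ju)^TJx=L|x|\big(L\sin\psi-\cos(\psi_0-\psi)\big)\le L|x|(m-1)\cos(\psi_0-\psi)\le0.$$

By (6), $\vartheta_k\le0$. So $z_k=y_k$ and $u+w=(1+i\cot\psi_0)u$. Formula (9) becomes

$$B=(\xi\kappa^2-\gamma-1)\cos\theta'+\cot\psi_0\sin\theta'\ge0.24\,\kappa^2\cos\theta'\ge2\kappa.\tag{19}$$

Consequently $B+e^{-i\theta'}=De^{-i\chi}$ with $D\ge1$ and $0<\chi<\theta'$. This gives

$$\psi_{k+1}=\psi_k'+\chi<\psi_0,\qquad B\sin\chi=\sin(\psi_0-\psi_{k+1}),\tag{20}$$

$$\ln\frac{R_k}{R_{k+1}}=\int_{\psi_k'}^{\psi_{k+1}}\tan\psi\,d\psi\le\chi\tan\psi_{k+1}.\tag{21}$$

If $\psi_{k+1}\le0$, then $R_{k+1}\ge R_k$. Otherwise $R_{k+1}\ge|x_{k+1}|\cos\psi_0$. This completes the induction.

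Suppose $\psi_{k+1}>0$. By (19) and (20), $\sin\chi\le1/(\kappa B)\le1/200$. Hence $\theta'\le\psi_0+\chi<0.11$, and a second use of (19) gives

$$\chi\le5\kappa^{-3}.\tag{22}$$

Put $h_k=(\tan\psi_k)_+\le1.01/\kappa$. From (21) and (22),

$$\frac{\|F_N\|}{\|F_0\|}\ge\frac{R_N}{|x_0|}\ge0.99\exp\Big(-5\kappa^{-3}\sum_{k=1}^Nh_k\Big).\tag{23}$$

This proves (i).

For (ii), note that $\alpha_k^*|d_k|=R_kh_k$. So (18) gives $\tan\psi_k'\le(1-\rho)h_k$. If $h_{k+1}>0$, then by (22) both $\psi_k'$ and $\psi_{k+1}$ lie in $[-\psi_0,\psi_0]$, and their tangents differ by at most $6\kappa^{-3}$. In all cases, therefore,

$$h_{k+1}\le(1-\rho)h_k+6\kappa^{-3}.$$

Summing this recurrence gives

$$5\kappa^{-3}\sum_{k=1}^Nh_k\le\frac6{\rho\kappa^4}+\frac{30N}{\rho\kappa^6}.$$

If $\rho\ge\kappa^{-2}$, the first term is at most $0.06$, and (ii) follows from (23). If $\rho<\kappa^{-2}$, then (ii) follows from (i).

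For (iii), the test (8) implies (16) with $M=e^{\eta/2}$. Suppose $t^*=\alpha_k^*|d_k|>0$. Then

$$\|F(x_k+tu)\|^2-\|F_k\|^2=L^2(t^2-2tt^*).$$

Since $|d_k|\ge|F_k|$, every step of length $t\le2L^2t^*/(L^2+\sigma_1+\sigma_2)$ passes (8). The step with $\alpha=1$ has length $|d_k|\ge L|x_k|\ge Lt^*$. Backtracking therefore gives $|s_k|\ge\rho t^*$. □

**Corollary 4.3** *Let $\xi\ge1/2$ and $\xi-\gamma>1/2$. There is $\kappa_0$ such that, for $L\le1$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/4$, the supremum of $N(\varepsilon)/\ln(1/\varepsilon)$ over dimensions, maps and starting points has the order shown in Table 1. The threshold $\kappa_0$ and the implied constants depend only on $\xi,\gamma,r,\sigma_1,\sigma_2,\eta$.*

**Table 1** Worst-case orders with the line search (8)

| Direction | $\mathcal S(m,L)$ | $\mathcal M(m,L)$ | $\mathcal M(1/\kappa,1)$ |
|---|---|---|---|
| $-F_k$ | $m^{-2}$ | $m^{-2}$ | $\kappa^2$ |
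| ADLCG | $m^{-2}$ | $L^2\kappa^6+m^{-2}$ | $\kappa^6$ |

*Proof* The upper bounds follow from Theorem 3.4 and Remark 3.5(i). Theorem 4.2 gives the lower bound $L^2\kappa^6$, because $\rho$ is at least a constant times $L^2$.

For the lower bound $m^{-2}$, take $F(x)=mx$. For either direction, (8) gives $\sigma_2\ell_k^2\le\eta_k+2m\ell_k$, so $\ell_k\le2m/\sigma_2+\sqrt{\eta_k/\sigma_2}$. Over any $j$ consecutive steps,

$$\sum m\ell_k\le2jm^2/\sigma_2+m\sqrt{j\eta/\sigma_2}.$$

This is at most $1/2$ when $j$ is at most a small constant times $m^{-2}$. Since $\|F_{k+1}\|\ge(1-m\ell_k)\|F_k\|$, such a block of steps can at best halve the residual. □

**Remark 4.4** The experiments in [17] use $\xi=-\gamma=0.5$, $r=0.2$, $\sigma_1=\sigma_2=10^{-4}$ and $\eta_k=(k+1)^{-2}$. With these values, take $L=1$ and $m=0.04$ in Problem 4.1. By Theorem 4.2, Algorithm 2.1 needs more than $1.8\times10^6$ iterations to halve the residual, from every nonzero starting point. Exact minimization of the residual is the case $\rho=1$ and is also subject to the $\kappa^6$ lower bound.

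### 4.2 Problems with no iteration bound when $\xi<1/2$

**Assumption 4.5** We have $1/4\le\xi<1/2$ and $\sigma_2<1$, and one of the following holds.

(a) The sequence $\{\eta_k\}$ is nonincreasing.

(b) $\eta_k=o(q^k)$, where $q\in(0,1)$ depends only on $\xi,\gamma,r,\sigma_1,\sigma_2$ and is fixed in the proof of Lemma 4.7.

A *planned run* is a sequence $(x_k,F_k,d_k,\alpha_k)$ obeying the recurrences (3) and (5)–(7), in which every $\alpha_k$ is a power of $r$. Its *trial points* are the points $x_k+\alpha d_k$ with $\alpha=r^i>\alpha_k$, $i\ge0$. We shall assign values of $F$ for which (8) fails at all of them.

Values of $F$ on a set $S$ are called *monotone data* if (2) holds on $S$ for some positive constants. They are *gradient data* if, in addition, there are $\Phi:S\to\mathbb R$ and $c>0$ with

$$D_\Phi(x,x'):=\Phi(x)-\Phi(x')-F(x')^T(x-x')\ge c\|x-x'\|^2\qquad(x,x'\in S).\tag{24}$$

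**Lemma 4.6** *Let monotone data be given on a bounded set $S$. Let $S'$ be a bounded set at positive distance from the convex hull of $S$, and let $R>0$. There are $0<m<L$ such that, for every finite $S_0\subset S$, some $C^\infty$ map in $\mathcal M(m,L)$ agrees with the data on $S_0$ and has norm at least $R$ on $S'$. For gradient data, the map can be taken in $\mathcal S(m,L)$.*

*Proof* We use two published results. Kirszbraun's theorem [10] extends a Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ to the whole space, with the same constant. By [16, Corollary 1], finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex function with $L'$-Lipschitz gradient if

$$f_i-f_j-g_j^T(x_i-x_j)\ge\|g_i-g_j\|^2/(2L')\qquad\text{for all }i,j.$$

For monotone data with constants $m_0,L_0$, put $t=L_0^2/m_0$. The map $x\mapsto F(x)-tx$ has Lipschitz constant at most $\sqrt{t^2-L_0^2}<t$ on $S$. Extend it and add back $tx$.

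For gradient data, the triples $(x,F(x)-cx,\Phi(x)-\frac c2\|x\|^2)$, $x\in S_0$, satisfy the displayed condition with $L'=(L_0+c)^2/c$. Interpolate them and add back $\frac c2\|x\|^2$.

In both cases we obtain a strongly monotone Lipschitz interpolant whose constants do not depend on $S_0$. Taking $S_0$ nonempty, it is bounded on $S'$ independently of $S_0$. Add a large fixed multiple of the gradient of the convex function $\frac12\operatorname{dist}(x,\operatorname{conv}S)^2$. This leaves the values on $S$ unchanged and makes the norm at least $R+1$ on $S'$.

Mollification preserves the constants and the gradient property, and changes the map uniformly by an arbitrarily small amount. Remove the errors at the points of $S_0$ by adding gradients of affine functions multiplied by fixed, disjointly supported smooth cutoffs. These corrections tend to zero in $C^1$ with the mollification radius. For a small radius they cost at most a factor $2$ in the constants and leave the norm at least $R$ on $S'$. □

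Fix a power $\bar\alpha\le1/2$ of $r$ so small that

$$\bar\alpha\sigma_1+\sigma_2<1,\qquad\xi-\gamma\bar\alpha<\tfrac12.\tag{25}$$

Put $p=\sqrt{1/\bar\alpha-1}\ge1$. In a plane with orthonormal coordinates $(X,W)$, let $a_\pm=(1,\pm p)$, and write $F=(F_X,F_W)$. From now on, implied constants depend only on $\xi,\gamma,r,\sigma_1,\sigma_2$.

**Lemma 4.7** *Suppose Assumption 4.5 holds. For all large $k_0$ there is a planned run in the plane, indexed by $k\ge k_0$, with $x_{k_0}=0$, $F_{k_0}=(-1,0)$ and $d_{k_0}=a_-$. Values can be assigned at its trial points so that the following hold.*

*(1) The test (8) holds for each $\alpha_k$ and fails at every trial point, and $\frac12\le\|F_k\|\le1$.*

*(2) The values are monotone data. In case (b) they are gradient data with $\Phi(x)=O(\|x\|)$. The constants do not depend on $k_0$.*

*(3) All iterates and trial points satisfy $|W|\le pX$. There are intervals $I\subset(0,\infty)$ of positive length, arbitrarily close to $0$, such that for all large $k_0$ the iterates lie to the left of $I$ and no trial point has $X\in I$.*

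*Proof* **The zigzag.** Suppose $d_k=P_ka_\pm$ with $P_k>0$, and put $\lambda_k=\alpha_kP_k$. We choose

$$y_k=\tfrac12\lambda_k(1,\pm\nu/p),\qquad0<\nu<1.$$

If $F_k$ is near $(-1,0)$ and $\lambda_k$ is small, then (6) gives $\vartheta_k<0$. Hence $d_{k+1}=-F_{k+1}+b\,a_\pm$, where

$$b=\frac{F_{k+1}^Ty_k}{a_\pm^Ty_k}-\Big(\xi\frac{\|y_k\|^2}{(a_\pm^Ty_k)^2}-\gamma\bar\alpha\Big)F_{k+1}^Ta_\pm.$$

This direction equals $P_{k+1}a_\mp$ exactly when

$$2b=F_X\pm F_W/p,\qquad2P_{k+1}=-F_X\pm F_W/p,\tag{26}$$

with $F=F_{k+1}$. If $F_{k+1}$ is replaced by $(-1,0)$, then $b$ becomes

$$b_0(\nu)=-\frac1{1+\nu}+\xi\frac{1+\nu^2/p^2}{(1+\nu)^2}-\gamma\bar\alpha.$$

By (25), $b_0(0)<-1/2<b_0(1)$. This is where $\xi<1/2$ is used. The rational function $2b_0+1$ therefore changes sign at some $\nu_*\in(0,1)$.

Let $\delta>0$ be a sufficiently small constant with $1/\delta$ an integer. By continuity and the intermediate value theorem, there is $\delta'\in(0,\delta]$ with the following property. Whenever $\|F_k-(-1,0)\|\le\delta'$ and $\lambda_k\le\delta'$, the equations (26) can be solved with $|\nu-\nu_*|\le\delta$ and $|P_{k+1}-\frac12|\le\delta$.

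In each case we shall choose step lengths such that

$$\sum_{k\ge k_0}\alpha_k\to0\ \text{ as }k_0\to\infty,\qquad\eta_k=O(\delta\alpha_k)\ \text{ for }k\ge k_0.\tag{27}$$

Since $\|y_k\|\le\lambda_k\le\alpha_k$, the construction then continues indefinitely for large $k_0$. It gives

$$y_k=As_k+(0,O(\delta\lambda_k)),\qquad A=\tfrac12\operatorname{diag}(1,\nu_*/p^2).\tag{28}$$

Each step lowers $\|F\|^2$ by $\lambda_k(1+O(\delta))$, while the penalty terms in (8) are $O(\lambda_k^2)$. So each $\alpha_k$ passes the test, and $\frac12\le\|F_k\|\le1$.

A trial point of step $k$ has the form $x'=x_k+\lambda a_\pm$ with $\lambda=\alpha P_k\ge\lambda_k/r$. The bound $|W|\le pX$ is immediate. For small $\delta$, the numbers $r^iP$ with $P\in\{1\}\cup[\frac12-\delta,\frac12+\delta]$ leave open gaps arbitrarily close to $0$. Together with (27), this proves (3).

It remains to establish (2) and, for some constant $c_4>0$,

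$$F_X(x')-F_X(x_k)\le-c_4\lambda.\tag{29}$$

Indeed, (2) gives $F(x')-F_k=O(\lambda)$. Then (27) and (29) yield

$$\|F(x')\|^2-\|F_k\|^2\ge2F_k^T(F(x')-F_k)\ge(2c_4-O(\delta))\lambda>\eta_k,$$

so (8) fails at $x'$.

**Case (a).** Let $\tau_j$ be the least power of $r$ that is not smaller than

$$\delta^{-1}\max_{0\le i\le j}\eta_{k_0+2i}\,r^{\delta(j-i)}.$$

The displayed sequence is nonincreasing, with successive ratios at least $r^\delta$. Its sum tends to $0$ as $k_0\to\infty$. Thus $\{\tau_j\}$ is nonincreasing and takes each power of $r$ below $\tau_0$ at least $1/\delta$ times. Fix a power $r_0\le r/2$ of $r$, and set

$$\alpha_{k_0}=r_0\tau_0,\qquad\alpha_{k_0+2j+1}=\alpha_{k_0+2j+2}=\tau_j\quad(j\ge0).$$

Then (27) holds. After one downward step, the path consists of teeth. Tooth $j$ rises from the foot $x_{k_0+2j+1}$ to a peak and falls to the next foot.

Let $W=\Gamma(X)$ be the piecewise linear graph through the feet, extended by constants. Its Lipschitz constant is $O(\delta)$. Put $H=W-\Gamma(X)$. Then:

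- $H=0$ at the feet;
- $H=\frac p2\tau_j(1+O(\delta))$ at the peak of tooth $j$, and $0<H(x_{k_0})\le\frac p2r\tau_0$;
- $H=p\lambda(1+O(\delta))=\frac p2\alpha(1+O(\delta))$ at a trial point of an upward step;
- $H\le-p(1-r)\lambda(1-O(\delta))$ at a trial point of a downward step.

By (28), $F_k=F^0(x_k)$ for a map $F^0(x)=(-1,0)+Ax+(0,E(X))$ in which $E$ has Lipschitz constant $O(\delta)$. Put $h=0$ at iterates and $h=H$ at trial points. Assign

$$F=F^0+(-g(h),C_0h),\qquad g(h)=\frac3{4p}\Big(h_++\frac{(-h)_+}{1-r}\Big),$$

where $C_0$ is a large constant depending only on $p$ and $r$. The left side of (29) equals $\lambda/2-g(H(x'))$, which is at most $-\lambda/5$ for small $\delta$.

To verify (2), write $\Delta$ for the difference between two data points. We shall show that $\Delta h=O(\|\Delta x\|)$. This makes the data well defined and Lipschitz, and gives

$$\Delta F^T\Delta x=\Delta x^TA\Delta x-\Delta g\,\Delta X+C_0\,\Delta h\,\Delta H+O(\delta)\|\Delta x\|^2.\tag{30}$$

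First consider pairs with

$$\Delta h\,\Delta H\ge\tfrac{1-r}2(\Delta h)^2.\tag{31}$$

For these, $\Delta h=O(|\Delta H|)=O(\|\Delta x\|)$. Also $|\Delta g\,\Delta X|\le\frac14(\Delta X)^2+(\Delta g)^2$, and $(\Delta g)^2\le C_0\,\Delta h\,\Delta H$ when $C_0$ is large. So (30) is at least $\frac12\Delta x^TA\Delta x-O(\delta)\|\Delta x\|^2$.

Inequality (31) holds for two iterates and for two trial points. For an iterate $x$ and a trial point $x'$, it holds if $H(x')<0$ or $H(x)\le\frac{1+r}2H(x')$.

In the remaining case, $x'$ is an upward trial point of some tooth $j$, with $\alpha>\tau_j$, and $H(x)>\frac{1+r}2H(x')$. Step lengths are powers of $r$, so for small $\delta$ one of two things happens: $x$ is the peak of a tooth $i<j$ with $\tau_i\ge\alpha$, or $x=x_{k_0}$ and $\tau_0>\alpha$. Take $\Delta x=x'-x$.

- If $x$ is the peak of a tooth with $\tau_i=\alpha$, then $\Delta X\ge(1-2\delta)\alpha$, $\Delta H=O(\delta\alpha)$ and $\Delta g=\frac38\alpha(1+O(\delta))$.
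- Otherwise, at least $1/\delta$ whole teeth with step length $\alpha$ lie between $x$ and tooth $j$. Hence $\Delta X>0$ and $\Delta h=O(\delta\,\Delta X)$.

In both situations $\Delta h=O(\|\Delta x\|)$, $\Delta h\,\Delta H=O(\delta)\|\Delta x\|^2$ and $\Delta g\,\Delta X\le\frac25(\Delta X)^2$. So (30) is at least $\frac15\Delta x^TA\Delta x-O(\delta)\|\Delta x\|^2$. This proves (2) for small $\delta$.

**Case (b).** Let $q\le\delta$ be a power of $r$, and set $\alpha_k=q^k$. Then (27) holds for large $k_0$, and $\lambda_{k+1}=O(\delta\lambda_k)$. Let $x^*$ and $F^*$ be the limits of $x_k$ and $F_k$, and put $\bar x=x-x^*=(\bar X,\bar W)$. Define $l_\pm(\bar x)=\pm\bar W/p-\bar X/2$. Write $a_k$ and $l_k$ for $a_\pm$ and $l_\pm$ with the sign of step $k$. By (28),

$$\bar x_k=-\lambda_k(a_k+O(\delta)),\qquad F_k=F^*-\lambda_k(Aa_k+O(\delta)).\tag{32}$$

A trial point of step $k$ satisfies $\bar x'=(\lambda-\lambda_k)(a_k+O(\delta))$.

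Consider the function

$$Q(\bar x)=\frac{\mu_0}2\|\bar x\|^2+\frac{\mu_1}2\sum_\pm\big(l_\pm(\bar x)\big)_+^2+\frac{\mu_2}2(-\bar X)_+^2,$$

which is positively homogeneous of degree two. Determine $\mu_1,\mu_2$ from

$$\mu_0p^2+\tfrac32\mu_1=\tfrac12\nu_*,\qquad\mu_0+\tfrac34\mu_1+\mu_2=\tfrac12.$$

Fix $\mu_0>0$, independently of $\delta$, so small that $\mu_2>0$ and $\mu_1>4\mu_0$. Direct differentiation gives

$$\nabla Q(-a_\pm)=-Aa_\pm,\qquad\partial_XQ(a_\pm)=\mu_0-\mu_1/4<0.$$

Put $\mu_3=(1/r-1)/8$. Let $\zeta$ be the convex $C^1$ function that vanishes on $(-\infty,\mu_3]$, is quadratic on $[\mu_3,2\mu_3]$, and has slope $2$ on $[2\mu_3,\infty)$. Define

$$\Phi(x)=F^{*T}x+Q(\bar x)+\sum_{j\ge k_0}\lambda_j^2\,\zeta\big(l_j(\bar x)/\lambda_j\big)+\text{const},\qquad\Phi(0)=0.$$

This function is $\mu_0$-strongly convex. The $j$th summand has gradient $O(\lambda_j)$. Its Hessian is $O(1)$ and is supported in the strip $\mu_3\lambda_j\le l_j\le2\mu_3\lambda_j$. Strips with indices of equal parity are disjoint, so $\nabla\Phi$ has Lipschitz constant $O(1)$. Assign $F=\nabla\Phi$ at the trial points.

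Near $x_k$ the summands with $j\le k$ vanish, and those with $j>k$ contribute $O(\delta\lambda_k)$ to the gradient. By (32), $F_k=\nabla\Phi(x_k)+O(\delta\lambda_k)$. Every other data point differs from $x_k$ by at least $\lambda_k$ in the coordinate $X$, since trial points have $\bar X>0$. These errors therefore change (2) and (24) only by $O(\delta)$ in their constants. This proves (2).

Finally, every summand has a nonpositive $X$-derivative. At a trial point of step $k$ we have $l_k\ge2\mu_3\lambda_k$, so the $k$th summand has $X$-derivative $-\lambda_k$. Therefore

$$F_X(x')-F_X(x_k)\le(\lambda-\lambda_k)\big(\mu_0-\tfrac14\mu_1+O(\delta)\big)-\lambda_k\big(\tfrac12-O(\delta)\big),$$

which proves (29). □

It remains to reach the zigzag from the required initial direction $d_0=-F_0$.

**Theorem 4.8** *Suppose Assumption 4.5 holds. There are a dimension $n$ and constants $0<m<L$ and $\varepsilon>0$ with the following property. For every $N$, there are a $C^\infty$ map $F\in\mathcal M(m,L)$ on $\mathbb R^n$ and a starting point for which Algorithm 2.1 has $N(\varepsilon)>N$. In case (b), $F$ can be taken in $\mathcal S(m,L)$.*

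*Proof* Take $k_0$ large and $n=k_0+1$, and let $e_0,\dots,e_{k_0}$ be an orthonormal basis. Define $\omega\in(0,1)$ by $\sum_{j=0}^{k_0}\omega^{2j}=1/\bar\alpha$. Then $1-\omega^2<\bar\alpha$, and $1-\omega^2\to\bar\alpha$ as $k_0\to\infty$. For $0\le k\le k_0$ put $\rho_k=\omega^{k-k_0}\ge1$ and

$$F_k=-\rho_ke_k,\qquad d_k=\rho_k^2\sum_{j\le k}\frac{e_j}{\rho_j},\qquad x_k=-\bar\alpha\sum_{k\le i<k_0}d_i,\qquad\Phi_k=\frac{\bar\alpha}2\sum_{k\le i<k_0}\rho_i^2.$$

For $k<k_0$ we have $\vartheta_k=\rho_k^2(1-\omega^2-\bar\alpha)<0$ and $F_{k+1}^Ts_k=0$. Thus (7) gives $\beta_{k+1}=\omega^2$, and this is a planned run with $\alpha_k=\bar\alpha$ and $d_0=-F_0$. Since $\|d_k\|^2\le\rho_k^2/\bar\alpha$, the first inequality in (25) shows that these steps pass (8) for large $k_0$.

At the last index, $d_{k_0}=e_{k_0}+\omega^2d_{k_0-1}$ has squared norm $1+p^2$. Take the $X$-axis along $e_{k_0}$ and the $W$-axis along $-d_{k_0-1}$. Then $F_{k_0}=(-1,0)$ and $d_{k_0}=a_-$. Continue the run in this plane by Lemma 4.7.

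Choose an interval $I=[X_1,X_2]$ as in Lemma 4.7(3), with $X_2$ small. The smallness required below does not depend on $k_0$, so $I$ may be fixed before $k_0$. Let $S$ consist of all iterates and of the trial points of steps $k\ge k_0$ with $X<X_1$. Let $S'$ consist of all other trial points.

We check the hypotheses of Lemma 4.6. Set $\Phi(x_k)=\Phi_k$ for $k\le k_0$. In case (a), set $\Phi=0$ at the points supplied by Lemma 4.7, for the purpose of the following comparison only. For $j<k\le k_0$, direct computation gives

$$D_\Phi(x_j,x_k)=D_\Phi(x_k,x_j)=\Phi_j-\Phi_k>0.$$

Now let $k<k_0$, and let $x\in S$ be a point supplied by Lemma 4.7. Then $x$, $\Phi(x)$ and $F(x)-F_{k_0}$ are $O(X_2)$. Because $\rho_i\ge1$, the quantities $1$, $\|F_k\|$ and $\|x_k\|$ are $O(\Phi_k)$. Using $F_k^Tx_k=2\Phi_k$ and $F_{k_0}^Tx_k=0$, we get

$$D_\Phi(x,x_k)=\Phi_k+\Phi(x)-F_k^Tx=\Phi_k(1+O(X_2)),$$

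$$D_\Phi(x_k,x)=\Phi_k-\Phi(x)+F(x)^Tx-(F(x)-F_{k_0})^Tx_k=\Phi_k(1+O(X_2)).$$

Both are at least $\bar\alpha/4$ for small $X_2$. Their sum is $(F(x)-F_k)^T(x-x_k)$. The data are bounded, so these pairs of points are also uniformly separated. With Lemma 4.7(2), we conclude that the values on $S$ are monotone data, and gradient data in case (b).

The coordinate $X$ separates $S$ from the points of $S'$ that belong to steps $k\ge k_0$, with margin $X_2-X_1$. For $k,i<k_0$, the product $y_k^Td_i$ equals $\rho_k^2$ if $i=k$ and $0$ otherwise. Hence $y_k^Tx\le O(X_2)\rho_k^2$ on $S$, whereas $y_k^Tx'\ge(1/r-1)\bar\alpha\rho_k^2$ at the trial points of step $k$. So $S'$ is at positive distance from the convex hull of $S$.

Apply Lemma 4.6 with $R^2>(1+\eta)\|F_0\|^2$. Given $N$, let $S_0$ contain $x_0,\dots,x_N$ and the trial points of the first $N$ steps that lie in $S$. For the resulting map, each of these steps passes (8), and all its trial points fail. Algorithm 2.1 therefore reproduces $x_0,\dots,x_N$. Since $\|F_k\|\ge1/2$ throughout, we may take $\varepsilon=1/(4\|F_0\|)$. □

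**Remark 4.9** Case (a) includes the tolerances $\eta_k=(k+1)^{-2}$ of [17]. In case (b), the maps satisfy Assumptions 3.1 and 3.2 of [17] with fixed constants. In either case, the Arzelà–Ascoli theorem gives a limit of these maps along a subsequence $N\to\infty$. The limit lies in the same class, though it need not be differentiable, and on it the iterates converge to a point that is not a solution.

## 5 Conclusion

For $\xi\ge1/2$ and $\gamma<0$, ADLCG converges linearly on strongly monotone Lipschitz systems without the symmetry and step length hypotheses of [17]. At $L=1$, dropping symmetry raises the worst-case order from $\kappa^2$ to exactly $\kappa^6$. The best order obtainable with positive step lengths and bounded residual growth is $\kappa^4$, which is still worse than the plain residual direction.

For $1/4\le\xi<1/2$, the inequality $F_k^Td_k<0$ still holds, but under Assumption 4.5 there is no iteration bound in terms of $m$, $L$ and $\varepsilon$. Our symmetric example needs rapidly decaying tolerances. We have not determined whether one exists for $\eta_k=(k+1)^{-2}$.
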